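# KLL$^{\mathrm{undo}}$: Tight Bounds for Comparison-Based Rank Sketches with Last-In-First-Out Deletions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The KLL$^{\pm}$ sketch approximates ranks in a dataset of size $n$ produced by at most $\alpha n$ insertions and some deletions. Its space is polynomial in $\alpha$, but the dependence disappears in a fixed-size window, where deletions remove the *oldest* item. We ask what happens when deletions remove the *newest* item, as in undo and rollback.

Suppose that the dataset has never been larger than $\rho n$, where $2\le\rho\le\alpha$. Consider comparison-based sketches that answer one rank query within $\epsilon n$ with probability $2/3$, on a stream fixed in advance. For $\epsilon\le 2^{-10}$, we prove that the optimal number of stored keys is
$$\Theta\Big(\min\Big\{\tfrac1\epsilon\sqrt{\log\alpha\,\log\rho},\ \tfrac1{\epsilon^2}\log\rho\Big\}\Big).$$
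With no separate bound on the peak size, this is $\Theta(\frac1\epsilon\log\alpha)$, exponentially smaller in $\alpha$ than is possible for arbitrary deletion orders. With a constant peak ratio, it grows as $\frac1\epsilon\sqrt{\log\alpha}$ until it reaches the sampling bound $1/\epsilon^2$.

## 1 INTRODUCTION

Many deletions take back the most recent work. A transaction aborts, a bad load is rolled back, or a search procedure backtracks. In each case the dataset behaves as a stack, and the discarded work may be much larger than the data that remains. A quantile summary of such a dataset must follow every rollback and then continue to accept insertions.

Zhao et al. [17] introduced KLL$^{\pm}$, a data-driven quantile sketch for the *bounded deletion* model of Jayaram and Woodruff [9]. In this model $I$ insertions are accompanied by $D\le(1-1/\alpha)I$ deletions, and the space of KLL$^{\pm}$ grows as $\alpha^{1.5}$. Two observations in that paper suggest that the order of the deletions matters. First, three sketches with $\alpha=2$ maintain a fixed-size sliding window indefinitely, provided that expiring items are presented as deletions. Second, the measured error falls when deletions closely follow their insertions. It is therefore natural to ask for the cost of last-in-first-out (LIFO) deletions. Is a stack as cheap as a queue, or as expensive as an arbitrary deletion order?

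The answer is neither. To state it, we distinguish two effects that $\alpha$ combines. The dataset may once have been much larger than it is now, or it may have turned over many times at about the same size. Let $n=I-D$, and let $P$ be the largest size so far. We call a moment *$(\alpha,\rho)$-admissible* if
$$I\le\alpha n\qquad\text{and}\qquad P\le\rho n,$$
where $2\le\rho\le\alpha$. Since $P\le I$, the choice $\rho=\alpha$ gives the usual bounded deletion model.

The contributions of this paper concern comparison-based sketches on streams fixed in advance:

(i) We present KLL$^{\mathrm{undo}}$, a sketch for LIFO deletions. At an admissible moment it answers a rank query within $\epsilon n$ with probability $1-\delta$. It stores $O(\min\{k\sqrt{\log\alpha\log\rho},\,k^2\log\rho\})$ keys, where $k=\Theta(\frac1\epsilon\sqrt{\log(1/\delta)})$, and needs no advance knowledge of $n$ (Theorem 2).

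(ii) We prove a matching lower bound for $\delta=1/3$ and $\epsilon\le2^{-10}$. It holds even with unlimited memory for everything other than keys (Theorem 3).

(iii) We show that a deterministic sketch must retain more than half of a stack if the stream is long enough (Corollary 2).

(iv) We show that permitting both oldest-first and newest-first deletions already requires $\Omega(\alpha/\epsilon)$ keys (Proposition 1).

Section 2 reviews earlier work and the basic tools. Section 3 constructs the sketch for a known range of sizes, and Section 4 removes that assumption. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 BACKGROUND

The dataset is a multiset of keys from a totally ordered universe, and $\mathrm{rank}(x)$ is the number of its items that are at most $x$. A *push* inserts an item. A *pop* deletes the most recently inserted item that is still present. As in [17], both updates present the key to the sketch. Logarithms are binary.

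A *comparison-based* sketch holds some keys from the stream, together with an auxiliary state. It accesses keys only by comparing those that it holds and the key of the current update or query. Once its coins are fixed, its behavior is determined by the update types and the comparison outcomes. Space is the maximum number of keys held. The auxiliary state of our sketch consists of a number of counters and weights of the same order as its space bound.

### 2.1 Quantile Sketch: Insertion-only Model

Compactors originate with Manku et al. [11], and Agarwal et al. [1] made them unbiased. Karnin, Lang, and Liberty [10] combined shrinking capacities with a bottom sampler. Their KLL sketch answers one rank query with constant probability using $O(1/\epsilon)$ keys. We use all of these ideas in the following form.

Let $S$ be a list of positively weighted keys with total weight $W$. To *compact $S$ at resolution $u$*, sort it and lay the weights end to end on $[0,W)$. Put $m=\lceil W/u\rceil$ and choose $\theta$ uniformly in $[0,W/m)$. Keep the keys covering the points $\theta+jW/m$, for $0\le j<m$, each with weight $W/m$. This preserves the total weight. The weight of any initial segment of the key order changes by a mean-zero amount of magnitude at most $u$.

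We say that a random list has *cost* $V$ for a fixed multiset if its error on every initial segment is a sum of martingale differences $Z_j$ with $|Z_j|\le u_j$, where the $u_j$ are constants and $\sum u_j^2\le V$. Pooling independent lists adds their costs. Compacting with fresh coins adds $u^2$.

**Lemma 1** (Azuma–Hoeffding [2]). *Such a sum satisfies $\Pr[|\sum Z_j|>\tau]\le2\exp(-\tau^2/2V)$.*

We also need KLL for a stream of known maximum length. We call this version a *ledger*.

**Lemma 2.** *Let $c\ge1$, and let $L\ge(2c)^3$ be a power of two. A stream of at most $L$ insertions can be summarized by a list of $O(c)$ keys, with cost $2(L/c)^2$ and total weight equal to the number of insertions.*

*Proof.* Let $t=\lceil\log c\rceil$. For $0\le j\le t$, divide the stream into $j$-blocks of $L/8^j$ items, and put $u_j=4^{-j}L/c$. Represent each $t$-block by one reservoir sample, weighted by the number of items that the block has received. Its error is at most $L/8^t\le u_t$. When a $j$-block with $j<t$ is complete, pool its eight sub-blocks and compact at resolution $u_j$. This leaves at most $2^{t-j}$ keys. At most eight blocks of each size are stored, and the cost is at most $\sum_j8^ju_j^2\le2(L/c)^2$. ∎

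### 2.2 Quantile Sketch: Models with Deletions

Gilbert et al. [7] considered subtracting a sketch of the deletions from a sketch of the insertions. Two KLL sketches with precision $\epsilon/2\alpha$, used in this way, need $O(\alpha/\epsilon)$ keys. KLL$^{\pm}$ stores signed items in common compactors, and we adopt its negative weights. Universe-driven sketches [5, 14, 16] accept any deletion order, but their size depends on the universe size $U$. On a stack one can also sample positions, at a cost of $1/\epsilon^2$ keys for each scale of sizes. Table 1 compares these options.

| Sketch | Deletions | Space | Framework |
|---|---|---|---|
| KLL$^{\pm}$ [17] | any order | $O(\frac{\alpha^{1.5}}\epsilon\log^2\log\frac1\epsilon)$ | data-driven |
| Two parallel KLL | any order | $O(\alpha/\epsilon)$ | data-driven |
| Dyadic SpaceSaving$^{\pm}$ [16] | any order | $O(\frac\alpha\epsilon\log^2U)$ | universe-driven |
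| Dyadic Count Sketch [5, 14] | any order | $O(\frac1\epsilon\log^{1.5}U)$ | universe-driven |
| KLL$^{\pm}$ window [17] | oldest first, fixed size | $O(\frac1\epsilon\log^2\log\frac1\epsilon)$ | data-driven |
| Position sampling | LIFO | $O(\epsilon^{-2}\log\rho)$ | data-driven |
| **KLL$^{\mathrm{undo}}$** | **LIFO** | $\Theta(\min\{\frac1\epsilon\sqrt{\log\alpha\log\rho},\frac{\log\rho}{\epsilon^2}\})$ | data-driven |

**Table 1: Space at constant failure probability. The KLL$^{\pm}$ bounds cover all quantiles at once; the last row is for one rank query.**

Persistent sketches [13] answer queries about earlier versions of an append-only stream. In the expiration model [4], an item's deletion time is known on arrival. Wang et al. [15] study the state needed to retract inputs from aggregates under specified policies. We know of no earlier bounds specific to quantiles under repeated rollback.

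Our sealing schedule is related to the logarithmic method [3] and to logarithmic checkpointing [8]. Our lower bound uses the familiar device of placing new keys next to a forgotten key [6, 12]. The new ingredients are the sponsor counting argument and an adversary that uses rollback to return to forgotten keys.

## 3 KLL$^{\mathrm{undo}}$ QUANTILE SKETCH

Suppose that we divide the stack into blocks and compress each of them. A rollback can stop inside a compressed block and leave a *stub*, which has few items but retains the error and size of the whole block. Repeated rollbacks can fill the stack with stubs. We prevent this by delaying the compression of about $\log\alpha$ blocks, chosen so that the stubs can be charged to full blocks beneath them. The delayed blocks are themselves summarized recursively.

For constant $\rho$, this gives about $\log\alpha$ blocks with independent errors. Each may have error $\epsilon n/\sqrt{\log\alpha}$, which takes $1/(\epsilon\sqrt{\log\alpha})$ keys. This explains the total of $\sqrt{\log\alpha}/\epsilon$.

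### 3.1 Basic Structure

This section constructs a *core* with parameters $k\ge1$, integers $J\ge R\ge1$, and a power of two $n_0$. It accepts at most $T=2^Jn_0$ pushes, on a stack of height at most $(2^R-1)n_0$.

Let $M$ be the largest power of two not exceeding $\min\{J/R,k^2\}$. For $i\ge1$, define
$$r_i=2^{i+2},\qquad B_i=\begin{cases}Mr_1^3&i=1,\\ r_i^3&i\ge2,\end{cases}\qquad c_i=\frac{k}{\sqrt M}\prod_{j=1}^i\frac2{r_j}.$$
Let $H\ge1$ be the first index with $c_H\le1$. We assume $n_0\ge\Lambda$, where $\Lambda$ is the least power of two that is at least $(2k)^3\prod_{i=1}^H(J^22^{11i})$. This only ensures divisibility, and Section 4 removes the assumption.

The core is an ordered forest of *cells* on levels $0,\dots,H$. A cell $C$ represents consecutive stack items, and its children partition them. It has a *count* of items and a *scale* $L(C)$. It is *full* when its count has reached its scale.

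The level-0 cells are called *bands*. Their scales are $n_0,2n_0,\dots,2^{R-1}n_0$, from the bottom of the stack upward. The $m$-th child of a level-$(i-1)$ cell of scale $L$ has scale $L/q_i(m)$, where
$$q_i(m)=\text{the least power of two that is at least }\max\{B_i,\ m/r_i\}.$$
Thus a cell that accumulates many children makes its later children smaller. Lemma 5 will show that every scale is a power of two and is at least $(2k)^3$.

A level-$H$ cell is a sampler. On creation it chooses a uniform slot $\theta\in\{1,\dots,L(C)\}$. Whenever that slot is occupied, the cell holds its key with weight $L(C)$.

### 3.2 Leases and Sealing

A cell is created *open* and may later be *sealed*. A sealed cell accepts no pushes and never reopens. Bands are never sealed.

Time is measured in pushes. Suppose that a cell is created on level $i\ge1$ at time $t$, when that level already has $d$ open cells.

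- Its *depth* is $d$.
- Its *sponsor* is the last of those open cells, if $d>0$.
- Its *lease* is the dyadic subinterval of $\{1,\dots,T\}$ that contains $t$ and has length $T/2^{\lfloor d/r_i\rfloor}$.

The sponsor of a band is the preceding band. Leases have length at least one, because a sponsor that is still open at a later push has a lease of length at least two.

When a lease ends, its cell is sealed together with all its open descendants. Let $C$ be a highest cell sealed in this step, on level $i$. If $i=H$, it keeps its sample. If $i<H$, we pool all the positive keys stored below $C$ into one list and all the negative keys into another. We compact each list at resolution $L(C)/c_i$ and erase the descendants. We also give $C$ an empty ledger with parameters $L(C)$ and $c_i$. The keys in a ledger count as negative.

### 3.3 Processing Inserts & Deletes

**Algorithm 1: Push$(x)$ at time $t$**

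1. Let $C$ be the last band if it exists and is not full, and a new band otherwise. Increment its count.
2. For $i=1,\dots,H$: move to the last child of $C$ if that child exists, is open, and is not full. Otherwise append a new child and move to it. Increment the count of the cell reached.
3. If the count of the level-$H$ cell equals its slot $\theta$, store $x$ there.
4. Seal every open cell whose lease ends at $t$, with its open descendants.

**Algorithm 2: Pop$(x)$**

1. From the last band, follow last children to the first cell $C$ that is sealed or lies on level $H$.
2. If $C$ lies on level $H$, erase its key if its count equals $\theta$. Otherwise insert $x$ into the ledger of $C$.
3. Decrement the counts on the path. *Discard* every cell whose count becomes zero, with all its contents.

The cells, counts, sponsors, and leases depend only on the sequence of update types. They do not depend on the keys or the coins.

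### 3.4 Estimating Ranks

To estimate $\mathrm{rank}(x)$, add the weights of the positive keys that are at most $x$, and subtract the weights of the negative keys that are at most $x$. The two signs use independent coins. We define the cost of the core as the sum of their costs, so Lemma 1 applies to the estimate.

### 3.5 An Illustrative Example

Consider a simplified single level with $r=1$, $T=16$, and cells of scale 2. Eight pushes create cells $A,B,C,D$ with leases $[1,16]$, $[1,8]$, $[5,8]$, and $[7,8]$. Each sponsors the next. At time 8, all but $A$ are sealed.

Five pops now discard $D$ and $C$ and turn $B$ into a stub. The next push creates a cell $E$ with sponsor $A$ and lease $[9,16]$. The full cell $A$ has two surviving dependents, one for each half of its lease. It cannot acquire a third while these survive. The sponsor relation is therefore a binary tree whose internal nodes are full, so there is at most one more stub than there are full cells.

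### 3.6 Error in Compaction

For the analysis, let the *history forest* $\mathcal F$ consist of the stored cells together with the erased descendants of sealed cells. An erased cell keeps the items and count that it had on erasure. Discarding a cell removes its entire subtree from $\mathcal F$. Every random choice that affects the current estimate belongs to a cell of $\mathcal F$.

The positive keys estimate the union of the level-$H$ cells of $\mathcal F$. The negative keys estimate the union of the ledger inputs in $\mathcal F$. The difference of these multisets is the current stack.

A level-$H$ cell is unbiased and has cost at most $L(C)^2\le(L(C)/c_H)^2$. A cell on level $1\le i<H$ contributes at most two compactions and one ledger, at a total cost of $4(L(C)/c_i)^2$.

Let $\Sigma_i$ be the sum of the squared scales on level $i$ of $\mathcal F$. All bands but the last are full, so every existing band has scale at most $n+n_0$. Hence $\Sigma_0\le\frac43(n+n_0)^2$. Moreover,
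$$\sum_{m\ge1}\frac1{q_i(m)^2}\le\frac{r_iB_i}{B_i^2}+\sum_{m>r_iB_i}\frac{r_i^2}{m^2}\le\frac{2r_i}{B_i}.$$
It follows that $\Sigma_i\le(\Sigma_0/M)\prod_{j\le i}(2/r_j^2)$, and so $\Sigma_i/c_i^2\le2^{-i}\Sigma_0/k^2$. The cost of the core is therefore at most
$$\sum_{i=1}^H\frac{4\Sigma_i}{c_i^2}\le\frac{6(n+n_0)^2}{k^2}.\tag{1}$$

### 3.7 Space Bound

The error bound holds however many cells there are. The leases are what keep their number small.

**Lemma 3.** *The following properties hold on every level of $\mathcal F$.*

*(a) Cells appear in order of creation. Only a suffix is ever removed, and only the last cell can change its count.*

*(b) When a cell stops being open, so does every later open cell. Hence the open cells form a chain in which each sponsors the next.*

*(c) A cell that was open when its next sibling was created is full. In particular, the sponsor of a cell of $\mathcal F$ is either full or a last child.*

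*Proof.* Part (a) holds because updates follow the rightmost path.

For (b), use induction on time. Discards are covered by (a). Along the chain of open cells, the leases are intersecting dyadic intervals of nonincreasing length, so they are nested. When one ends, all later ones end too. If a cell is sealed because its parent is sealed, every later open cell has the same parent or a later open parent. Induction on the level shows that these parents are all sealed.

For (c), Algorithm 1 passes over an open last child only if it is full. By (a), its count cannot change while the new sibling exists. Now let $C$ sponsor a cell $C'$ of $\mathcal F$. By (a), $C$ is in $\mathcal F$. If it has a next sibling, that sibling was created no later than $C'$, and hence while $C$ was open. ∎

Call a set of cells on one level of $\mathcal F$ *hereditary* if it contains the sponsor of each member that has one. The open cells of a level form a hereditary set.

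**Lemma 4.** *If $\mathcal A$ is hereditary on level $i-1$, then the set $\mathcal C$ of its children is hereditary, and*
$$|\mathcal C|\le g_iB_i|\mathcal A|,\qquad g_i=\frac{1+4/B_i}{1-3/r_i}.$$
*Furthermore, $\prod_{i\ge1}g_i<3$.*

*Proof.* When a cell is created, its parent and its sponsor's parent are both open. By Lemma 3(b), the latter is reached from the former by following zero or more sponsor links. Thus $\mathcal C$ is hereditary.

Write $a=|\mathcal A|$, $N=|\mathcal C|$, $r=r_i$, and $B=B_i$. We may assume $a\ge1$.

*Counting sponsors.* Consider a parent of scale $L$ with $m$ children. Their counts sum to at most $L$, and each has scale at least $L/q_i(m)$. So at most $q_i(m)\le B+2m/r$ of them are full. By Lemma 3(c), the number $X$ of cells that sponsor a member of $\mathcal C$ satisfies
$$X\le(B+1)a+2N/r.$$

*Counting dependents.* Call a cell *interrupted* if it was the first open child of its parent when that parent was sealed. At most $a$ members of $\mathcal C$ are interrupted.

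Suppose that $C$ precedes $C'$ in $\mathcal C$, that they have the same lease, and that they have the same sponsor or no sponsor. We claim that $C$ is interrupted. When $C'$ was created, $C$ was no longer open, since otherwise the sponsor of $C'$ would be $C$ or a later cell. The common lease had not ended, so $C$ was sealed with its parent. If an earlier sibling had been open then, the sponsor of $C$ would have been a sibling and would have been sealed too. It could not later have sponsored $C'$. This proves the claim.

Consequently, a cell that is not interrupted is determined by its sponsor and its lease. There is at most one such cell of depth zero. A cell of depth $d>0$ has the same lease as its sponsor if $r\nmid d$, and one of the two halves of that lease if $r\mid d$.

Let $N_j$ count the members of $\mathcal C$ whose depth is congruent to $j$ modulo $r$, and let $a_j$ of these be interrupted. Then $N_j\le N_{j-1}+a_j$ for $1\le j<r$. Hence $N_{r-1}\le N_j+a$ for every $j$, and averaging gives $N_{r-1}\le N/r+a$. Only the cells counted by $N_{r-1}$ can sponsor two uninterrupted cells. Therefore
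$$N\le a+1+X+N_{r-1}\le(B+4)a+3N/r,$$
which is the stated bound.

Finally, $\prod_i(1-3/r_i)\ge\frac58\big(1-\sum_{i\ge2}3/r_i\big)=\frac{25}{64}$, and $\prod_i(1+4/B_i)<1.01$. ∎

**Lemma 5.** *Level $i$ has at most $2^{8i}J$ open cells. For $i\ge1$, every child index $m$ that occurs on level $i$ satisfies $q_i(m)\le J^22^{11i}$.*

*Proof.* We use induction on $i$. There are at most $R\le J$ bands. For the inductive step, the scales on level $i-1$ are integers, by the inductive hypothesis and the choice of $\Lambda$. This is the only integrality that Lemma 4 needs for level $i$.

Put $K=2^{8(i-1)}J$. The stored level-$i$ cells are the children of the open level-$(i-1)$ cells, so there are at most $3B_iK$ of them. Since $B_i\le2^{3i+6}J$, we obtain
$$q_i(m)\le2B_iK\le J^22^{11i-1}\le2^{12iJ}.$$
Every level-$i$ scale is thus at least $T/2^{\lambda_i}$, where $\lambda_i=J(1+6i(i+1))$.

At most $K$ open level-$i$ cells are last children. Every other one is full by Lemma 3(c), so it received at least $T/2^{\lambda_i}$ pushes during its lease. Its depth $d$ therefore satisfies $\lfloor d/r_i\rfloor\le\lambda_i$. Open cells have distinct depths, so their number is at most $K+r_i(\lambda_i+1)\le2^{8i}J$. ∎

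Let $n_i$ be the number of stored cells on level $i$. Lemma 4 gives $n_1\le3B_1R$. For $i\ge2$, Lemmas 4 and 5 give $n_i\le2^{11i}J$. If $H\ge2$, then $c_1>1$ implies $k^2>16M$, and the choice of $M$ gives $J<2MR$. In all cases,
$$n_i\le2^{11i+1}MR\qquad(1\le i\le H).\tag{2}$$

We next bound the weight inside these cells. For a level-$i$ cell $C$, let $w(C)$ be the sum of the scales of its level-$H$ descendants in $\mathcal F$. Compaction preserves weight, so the positive weight stored at or below $C$ is at most $w(C)$. The same bound holds for the negative weight, because each ledger entry cancels a different item of those descendants.

Each such descendant has scale at most $L(C)/(B_{i+1}\cdots B_H)$. Repeated use of Lemma 4 now gives, for every hereditary set $\mathcal A$,
$$\sum_{C\in\mathcal A}\frac{w(C)}{L(C)}\le3|\mathcal A|.\tag{3}$$
This is why $r_i$ grows with $i$: the losses $g_i$ must have a bounded product.

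A sealed cell on level $i<H$ holds $O(c_iw(C)/L(C)+c_i)$ keys. The stored cells of that level form a hereditary set, so by (3) they hold $O(c_in_i)$ keys in total. Level $H$ holds at most $n_H\le2^{H+1}c_Hn_H$ keys. Since $c_i=(k/\sqrt M)2^{-i(i+3)/2}$, inequality (2) bounds the total by
$$O\Big(kR\sqrt M\sum_{i\ge1}2^{12i-i(i+3)/2}\Big)=O(kR\sqrt M).$$
The number of stored cells obeys the same bound. Together with (1), and with (3) applied to the bands, this proves the following theorem.

**Theorem 1.** *Let $n_0\ge\Lambda$. On a LIFO stream with at most $2^Jn_0$ pushes and height at most $(2^R-1)n_0$, the core stores $O(\min\{k\sqrt{JR},\,k^2R\})$ keys. At height $n$, its cost is at most $6(n+n_0)^2/k^2$, and its weight of either sign is at most $3R(n+n_0)$.*

## 4 UNKNOWN SIZE AND ALL QUANTILES

### 4.1 Phases

We now assume only that $\alpha$ and $\rho$ are given. Round both up to powers of two, and put
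$$R=2\log\rho+1,\qquad J=\log\alpha+2\log\rho.$$
To meet the divisibility assumptions, process each update as $\rho\Lambda$ identical updates, and divide the final estimate by $\rho\Lambda$. This does not affect the space bound. All quantities below are expressed in original items.

After each push, let $Q=\max\{P,I/\alpha\}$, and assign the push to *phase* $a=\lfloor\log_\rho Q\rfloor$. The phase starts at zero, never decreases, and rises by at most one at a time. The surviving items of a phase are consecutive in the stack, and their updates form a LIFO stream.

Phase $a$ has its own core with $n_0=\rho^{a-1}$. It has fewer than $\alpha\rho^{a+1}=2^Jn_0$ pushes and height below $\rho^{a+1}\le(2^R-1)n_0$, so Theorem 1 applies.

We retain only the cores of the last two phases. All earlier phases share a *base*, consisting of two lists and a ledger. When phase $a\ge2$ begins, we pool the core of phase $a-2$ with the old base, including its ledger. We compact each sign at resolution $\rho^{a-1}/k$ and start a new ledger with $L=\rho^{a-1}$ and $c=k$. The base represents fewer than $\rho^{a-1}$ items, so this ledger can absorb all pops that reach it. The counts tell us which of the three parts receives each pop.

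The retiring core and the old ledger add weight $O(R\rho^{a-1})$. Summing over the phases, the base has weight $O(R\rho^{a-1})$, and so it holds $O(Rk)$ keys. This is within the bound of Theorem 1.

At an admissible moment in phase $a$, we have $n\ge Q/\rho\ge\rho^{a-1}$. In units of $n^2/k^2$, the costs are as follows.

- The two current cores cost at most $2\cdot6\cdot4=48$.
- The core of a phase $a'\le a-2$ had cost at most $6(2\rho^{a'+1})^2/k^2$ on retirement. These costs sum to at most $32$ units.
- The base compactions and ledger of a phase $a'\le a$ cost at most $4\rho^{2(a'-1)}/k^2$. These costs sum to less than $6$ units.

The total is at most $86n^2/k^2$. By Lemma 1, the choice $k=\lceil14\epsilon^{-1}\sqrt{\ln(2/\delta)}\,\rceil$ bounds the failure probability by $\delta$.

**Theorem 2.** *Let $0<\epsilon,\delta\le1/2$ and $2\le\rho\le\alpha$. There is a comparison-based sketch for LIFO streams that always stores*
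$$O\Big(\min\Big\{\frac{\sqrt{\log(1/\delta)}}\epsilon\sqrt{\log\alpha\log\rho},\ \frac{\log(1/\delta)}{\epsilon^2}\log\rho\Big\}\Big)$$
*keys. For every fixed stream, $(\alpha,\rho)$-admissible moment, and query $x$, it estimates $\mathrm{rank}(x)$ within $\epsilon n$ with probability at least $1-\delta$.*

### 4.2 All Quantiles

The signed estimate need not be monotone, but its positive and negative parts are. Each estimates a fixed multiset, which has size $O(Rn)$ by the weight bounds above. In each multiset, select every $\lceil\epsilon n/4\rceil$-th key. Consider the strict and non-strict initial segments at these keys, together with the whole universe. There are $O(R/\epsilon)$ such segments. If every one has error at most $\epsilon n/4$, monotonicity bounds the error of each part by $\epsilon n/2$ on all initial segments. A union bound gives the following.

**Corollary 1.** *With $\delta$ replaced by $\epsilon\delta/\log\rho$ in the space bound of Theorem 2, all ranks at a fixed admissible moment are simultaneously correct within $\epsilon n$, with probability at least $1-\delta$.*

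## 5 LOWER BOUNDS

In this section a sketch holds at most $s$ keys between updates, and its auxiliary state is unrestricted. It may retain keys presented by deletions. It must answer a rank query within $\epsilon n$ with probability at least $2/3$.

### 5.1 Deleting from Both Ends

We first record, by a standard argument, why a restriction on the deletion order is needed.

**Proposition 1.** *Let $\epsilon\le1/4$ and $\alpha\ge1$. If each deletion may remove either the oldest or the newest item, a comparison-based sketch for $I\le\alpha n$ needs $s=\Omega(\alpha/\epsilon)$.*

*Proof.* Let $c=\lceil1/(2\epsilon)\rceil-1$, and insert $\lfloor\alpha\rfloor c$ distinct keys. If $s\le\lfloor\alpha\rfloor c/4$, some key $y$ is then held with probability at most $1/4$. Delete from both ends until $c$ items remain, including $y$. Query a fresh key immediately above or below $y$, choosing the side at random.

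The two ranks differ by $1>2\epsilon c$. If $y$ was not held, the sketch cannot distinguish the two queries. It therefore succeeds with probability at most $\frac14+\frac34\cdot\frac12<\frac23$. ∎

### 5.2 The Rollback Adversary

Fix a sketch and positive integers $R,m,c$. Divide the stack into *tiers* $0,\dots,R-1$, from the bottom upward. Each tier has $m$ *groups*, and each group has $c$ *slots*. A slot in tier $b$ holds $2^b$ copies of one key.

Round 0 fills all slots with distinct increasing keys. All groups start unmarked. The construction uses independent fair bits $\beta_1,\beta_2,\dots$, and round $t\ge1$ proceeds as follows.

1. Find a key $y_t$ in an unmarked group that the sketch currently holds with probability at most $1/8$. The probability is over its coins and $\beta_1,\dots,\beta_{t-1}$. If there is no such key, stop.
2. Mark the group of $y_t$, and unmark all higher groups.
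3. Pop all slots above $y_t$ and refill them with fresh keys. Create one further fresh key $x_t$, which is not pushed.

The fresh keys of a round are increasing among themselves. They compare with every older key other than $y_t$ exactly as $y_t$ does. They are all greater than $y_t$ if $\beta_t=1$, and all smaller if $\beta_t=0$.

We identify keys by their round and slot. The choices in step 1 depend only on probabilities, so the schedule of updates is deterministic. In particular, every value of $\beta$ gives a stream fixed independently of the sketch's coins.

Read the marks as a binary number, with the lowest group most significant. Every round increases this number, so there are at most $2^{Rm}$ rounds, including round 0.

At the end, every key in an unmarked group is held with probability greater than $1/8$. Suppose that $s\le Rmc/16$. Then at most half of the groups are unmarked, so some tier $b$ has at least $m/2$ marked groups. Pop all higher tiers and query the key $x=x_t$ of the last round. At this moment,
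$$n=(2^{b+1}-1)mc,\qquad P\le(2^R-1)n,\qquad I\le2^{R(m+1)}n.\tag{4}$$

Let $\mathcal W$ be the set of rounds that placed the final marks in tier $b$. Thus $|\mathcal W|\ge m/2$.

**Lemma 6.** *Let $t\in\mathcal W$. From round $t$ onward, no update presents $y_t$. Every key created from round $t$ onward is greater than $y_t$ exactly when $\beta_t=1$. No other comparison between keys depends on $\beta_t$.*

*Proof.* The mark placed in round $t$ survives, so every later key $y_{t'}$ lies in a higher group. Hence $y_t$ is never popped. Also, $y_{t'}$ was created in round $t$ or later, because round $t$ refilled all higher groups.

The remaining assertions hold for the keys of round $t$ by construction. A key of a later round $t'$ compares with $y_{t'}$ according to $\beta_{t'}$. It inherits its comparisons with all other older keys from $y_{t'}$. Induction on $t'$ completes the proof. ∎

### 5.3 Space Bound

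Let $F\subseteq\mathcal W$ consist of the rounds $t$ at whose start the sketch does not hold $y_t$. Each $t\in\mathcal W$ lies outside $F$ with probability at most $1/8$. By Markov's inequality, $|F|\ge|\mathcal W|/2\ge m/4$ with probability at least $3/4$.

Fix the coins. If $t\in F$, Lemma 6 shows that no comparison made by the sketch depends on $\beta_t$. Flipping that bit leaves the entire run unchanged, including $F$ and the answer. The values of $\beta$ are therefore partitioned into subcubes. On each subcube, $F$ and the answer are fixed, while the bits indexed by $F$ are free. By Lemma 6, on such a subcube,
$$\mathrm{rank}(x)=\text{constant}+2^b\sum_{t\in F}\beta_t.$$

A fixed answer is correct only when this sum lies in an interval of length $2\epsilon n/2^b<4\epsilon mc$. The sum takes each value with probability at most $|F|^{-1/2}$. Hence the overall probability of success is at most
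$$\frac14+\frac{2(4\epsilon mc+1)}{\sqrt m}=\frac14+8\epsilon c\sqrt m+\frac2{\sqrt m}.$$
If $m\ge256$ and $c\le1/(64\epsilon\sqrt m)$, this is at most $1/2$. The sketch then fails its guarantee for some fixed $\beta$. A correct sketch must therefore have $s>Rmc/16$.

It remains to choose the parameters. Let $\epsilon\le2^{-10}$, and first assume $\log\alpha\ge257$. Put
$$R=\min\Big\{\lfloor\log\rho\rfloor,\Big\lfloor\frac{\log\alpha}{257}\Big\rfloor\Big\},\qquad m=\min\Big\{\Big\lfloor\frac{\log\alpha}R\Big\rfloor-1,\Big\lfloor\frac1{(64\epsilon)^2}\Big\rfloor\Big\},\qquad c=\Big\lfloor\frac1{64\epsilon\sqrt m}\Big\rfloor.$$
Then $R=\Theta(\log\rho)$, $m\ge256$, and $c\ge1$. The query is admissible by (4), and $Rmc=\Omega(R\sqrt m/\epsilon)$. If instead $\log\alpha<257$, the desired bound is $\Omega(1/\epsilon)$. It follows from Proposition 1 with $\alpha=1$, whose stream has no deletions.

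**Theorem 3.** *Let $\epsilon\le2^{-10}$ and $2\le\rho\le\alpha$. Suppose that a comparison-based sketch for LIFO streams answers each fixed rank query at each $(\alpha,\rho)$-admissible moment within $\epsilon n$, with probability at least $2/3$. Then it must store*
$$\Omega\Big(\min\Big\{\frac1\epsilon\sqrt{\log\alpha\log\rho},\ \frac{\log\rho}{\epsilon^2}\Big\}\Big)$$
*keys.*

For $R=1$, the construction uses distinct keys and asks its query at the peak size. Turnover alone therefore forces $\Omega(\min\{\epsilon^{-1}\sqrt{\log\alpha},\epsilon^{-2}\})$ keys on a stack. In the fixed-size window of [17], it has no effect on space.

### 5.4 Deterministic Sketches

Run the construction with $R=1$ and all bits equal to one, and let $y_t$ be any key in an unmarked group that the sketch does not hold. At the end, every unmarked group is held in full. If $s\le mc/2$, at least $m/2$ groups are marked. Flipping their bits leaves the run unchanged and changes the rank by at least $m/2$. This exceeds $2\epsilon mc$ whenever $c<1/(4\epsilon)$.

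**Corollary 2.** *Let $\epsilon\le1/8$, $c=\lceil1/(4\epsilon)\rceil-1$, and $n=mc$ for an integer $m\ge1$. Consider a deterministic comparison-based sketch that answers rank queries within $\epsilon n$ at height $n$, on all LIFO streams of height at most $n$ with at most $2^mn$ pushes. It must store more than $n/2$ keys.*

## 6 CONCLUSIONS

The order of deletions determines their cost for a comparison-based rank sketch. In a fixed-size queue, turnover is free. If deletions may come from both ends, the space is linear in $\alpha$. For a stack, at constant failure probability and small $\epsilon$, the optimal space is $\Theta(\frac1\epsilon\log\alpha)$. A bound $\rho$ on the peak ratio refines this to $\Theta(\min\{\frac1\epsilon\sqrt{\log\alpha\log\rho},\frac1{\epsilon^2}\log\rho\})$.

These results concern asymptotic space. The constants in our construction are large, and we have neither optimized the update time nor evaluated an implementation. The optimal dependence on $\delta$, and the optimal space for answering all quantiles simultaneously, remain open.
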